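\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dw}{\underline{dw}}
\newcommand{\Mp}{\mathcal{M}_p}
\newcommand{\Mac}{\mathcal{M}_p^{\mathrm{ac}}}
\newcommand{\Rs}{\mathcal{R}_\sigma^*}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV},p}}

\title{\textbf{A Short Proof of the Linear Isometry between Barron Functions and Their Optimal Weight Measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

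\begin{abstract}
An infinite-width shallow network is an integral of neurons against a measure, and the Barron norm of a function is the least weighted total variation needed to produce it. Dus recently proved that a minimizing measure can be chosen linearly in the target, for decaying targets and for activations whose regularized spectrum $\widehat g(\rho)=(i\rho)^\alpha\widehat\sigma(\rho)$ is even and has no zero. That proof works one direction at a time and multiplies the singular distribution $\widehat\sigma$ by functions of finite smoothness.

We derive the theorem from a single identity for the convolution of a network with a band-limited radial kernel. The tools are Fourier inversion, Fubini's theorem and Taylor's formula. The argument needs weaker hypotheses on the activation and on the weight, and it shows that the selected measure is optimal among all representing measures, whether or not their angular marginals are absolutely continuous.
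\end{abstract}

\section{Introduction}

A shallow network of infinite width with activation $\sigma$ is a function of the form
\begin{equation}\label{eq:network}
    \Rs\mu(x)=\int_{\Sph\times\R}\sigma(\langle w,x\rangle-b)\,d\mu(w,b),\qquad x\in\R^d .
\end{equation}
The size of $\mu$ controls how well finite networks approximate this function \cite{barron,bach}. Since many measures produce the same function, one wants to find a smallest one and to know how it depends on the target.

For ReLU, Savarese et al.\ \cite{savarese} studied this question on the line. Ongie et al.\ \cite{ongie} treated every dimension, splitting $\mu$ into even and odd parts and recovering the even part by Radon inversion. Parhi and Nowak \cite{parhi} developed the Radon-domain theory for truncated powers, and Pieper and Petrosyan \cite{pieper} described the null space of the ReLU synthesis operator. For general unbounded activations, the obstacle is the singularity of $\widehat\sigma$ at the origin. Sonoda and Murata \cite{sonodamurata} deal with it through Lizorkin distributions, that is, modulo polynomials.

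Dus \cite{dus} instead assumes that the target decays and that $\widehat g=(i\rho)^\alpha\widehat\sigma$ is a smooth function without zeros. The main result there \cite[Theorem~6.3]{dus} is that, if $\widehat g$ is even, then $\Rs$ has a linear isometric right inverse on the Barron space. The proof writes $\mu=\mu_w\,\dw$ and studies the products $\widehat{\mu}_w\widehat\sigma$ for almost every direction $w$. Since $\widehat{\mu}_w$ has only finitely many derivatives, this takes a bound on the order of $\widehat\sigma$, an extension of Fourier duality to test functions of finite smoothness, a convolution theorem in that setting, and an associativity theorem for the resulting products \cite[Lemmas~4.8 and~A.3, Theorem~A.4]{dus}. The directions are then separated by angular test functions \cite[Lemma~6.2]{dus}.

\paragraph{Contributions.}
We prove the theorem without these steps. We fix the input $x$ instead of the direction $w$, and we filter the network before taking any Fourier transform.
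\begin{enumerate}
    \item \textbf{One Filtering Identity:} Lemma~\ref{lem:filter} writes a radially filtered network as an absolutely convergent integral in one frequency variable. The measure is never disintegrated, and $\widehat\sigma$ is only multiplied by smooth functions.
    \item \textbf{The Linear Isometry:} Two applications of this identity give the theorem. One shows that a solution of the linear equation \eqref{eq:canonical} represents the target. The other shows that symmetrizing any representing measure solves that equation.
    \item \textbf{Weaker Hypotheses:} If $\sigma$ has growth order $k_\sigma$, we need a weight of order $p\ge\max(k_\sigma,\alpha)$ in place of $p\ge k_\sigma+\alpha+2$. For ReLU this is $p\ge2$ in place of $p\ge5$. Continuity of $\widehat g$ suffices, and the angular absolute continuity imposed in \cite{dus} can be dropped.
\end{enumerate}

The ingredients have known sources. The regularized spectrum, the formula for the optimal measure and the role of vanishing moments come from \cite{dus}. So does the final step by symmetrization and the triangle inequality, which for ReLU goes back to \cite{savarese,ongie}. Identifying a measure from its images on lines is the Cram\'er--Wold device \cite{cramerwold}, used for networks by Cybenko \cite{cybenko} and Hornik \cite{hornik}. Our transform $M_\mu$ is, up to normalization, the coordinate transform that Sonoda, Ishikawa and Ikeda \cite{ghosts} apply to square-integrable densities on $\R^d\times\R$ to obtain solutions of least Hilbert norm. That a radial filter acts on a ridge function through its profile is a form of the projection-slice theorem; see Unser \cite{unser} for its use with networks. Subtracting a Taylor polynomial from $e^{i\rho t}$ is familiar from the L\'evy--Khintchine formula and from \cite{barron,klusowski}. Our contribution is the short argument that combines them.

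\paragraph{Organization of the Paper.}
Section~\ref{sec:filter} proves the filtering identity. Section~\ref{sec:representation} deduces a representation theorem, with no parity assumption, and Section~\ref{sec:optimal} proves the isometry. Appendix~\ref{sec:appendix}, on which these proofs do not depend, translates the results into the fiberwise formulas of \cite{dus}. No result of \cite{dus} is used.

\subsection{Notations and Conventions}
Let $d\ge1$, let $\dw$ be the uniform probability measure on $\Sph$, and put $c_d=|\Sph|/\bigl(2(2\pi)^{d-1}\bigr)$, where $|\mathbb{S}^0|=2$. We use the Fourier transform $\widehat u(\xi)=\int u(x)e^{-i\langle\xi,x\rangle}dx$, extended as usual to finite measures and tempered distributions.

We write $L^1_p(\R^d)=L^1(\R^d;(1+|x|)^pdx)$. The space $\Mp$ consists of the signed Radon measures on $\Sph\times\R$ with
\[
    \TV{\mu}:=\int(1+|b|)^p\,d|\mu|(w,b)<\infty .
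\]
Its subspace $\Mac$ consists of the measures of the form $\mu_w\,\dw$, that is, those for which the marginal of $|\mu|$ on $\Sph$ is absolutely continuous with respect to $\dw$. The pre-activation at the input $x$ is the function
\[
    z_x(w,b):=\langle w,x\rangle-b ,
\]
so that $\Rs\mu(x)=\int\sigma(z_x)\,d\mu$. We say that $\mu$ \emph{represents} $f$, and write $\Rs\mu=f$, when the two functions agree almost everywhere.

\section{Radial Filtering of Targets and Networks}\label{sec:filter}

The following assumption is in force throughout.

\begin{hypothesis}[Activation and Weight]\label{hyp}
The activation $\sigma:\R\to\R$ is a Borel function with $|\sigma(t)|\le C(1+|t|)^{k_\sigma}$ for some $k_\sigma\ge0$. For some integer $\alpha\ge1$, the distribution $\widehat g=(i\rho)^\alpha\widehat\sigma$ is a continuous function with no zero on $\R$. The order of the weight satisfies $p\ge\max(k_\sigma,\alpha)$.
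\end{hypothesis}

Every activation allowed by \cite[Hypotheses~4.3 and~4.7]{dus} qualifies. Those hypotheses ask in addition that $\sigma$ be continuous, that $\widehat g$ be smooth, and that $1/\widehat g$ grow at most polynomially.

\begin{definition}[Spectra at a Point]
For $\mu\in\Mp$, $f\in L^1(\R^d)$, $x\in\R^d$ and $\rho\in\R$, set
\[
    M_\mu(x,\rho):=\int e^{i\rho z_x}\,d\mu,
    \qquad
    F_f(x,\rho):=c_d\,|\rho|^{d-1}\int_{\Sph}\widehat f(\rho w)\,e^{i\rho\langle w,x\rangle}\,\dw .
\]
\end{definition}

Both functions are continuous. The substitution $w\mapsto-w$ shows that $F_f$ is even in $\rho$.

\begin{definition}[Windows]
A \emph{window} is an even function $\psi\in C_c^\infty(\R)$ that is constant near $0$. Its kernel $K_\psi\in\mathcal S(\R^d)$ is given by $\widehat{K_\psi}(\xi)=\psi(|\xi|)$.
\end{definition}

For a target $f\in L^1(\R^d)$, Fourier inversion in polar coordinates reads
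\begin{equation}\label{eq:target}
    (K_\psi*f)(x)=\frac1{2\pi}\int_\R\psi(\rho)\,F_f(x,\rho)\,d\rho .
\end{equation}
The next lemma is the corresponding formula for a network.

\begin{lemma}[Filtering Identity]\label{lem:filter}
Let $\mu\in\Mp$, let $x\in\R^d$, and let $\psi$ be a window. Suppose that either
\begin{enumerate}
    \item[(a)] $\psi$ vanishes near $0$, or
    \item[(b)] $M_\mu(x,\rho)=O(|\rho|^\alpha)$ as $\rho\to0$.
\end{enumerate}
Then
\begin{equation}\label{eq:filter}
    (K_\psi*\Rs\mu)(x)=\frac1{2\pi}\int_\R\psi(\rho)\,\frac{\widehat g(\rho)}{(i\rho)^\alpha}\,M_\mu(x,\rho)\,d\rho .
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa\in\mathcal S(\R)$ satisfy $\widehat\kappa=\psi$, and put $\tau=\kappa*\sigma$. This is a smooth function with $\widehat\tau=\psi\widehat\sigma$. For every unit vector $w$, the image of the measure $K_\psi(y)\,dy$ under $y\mapsto\langle w,y\rangle$ is $\kappa(t)\,dt$, since its Fourier transform is $\widehat{K_\psi}(\rho w)=\psi(\rho)$. Fubini's theorem, which applies because $p\ge k_\sigma$, therefore gives
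\begin{equation}\label{eq:tau}
    (K_\psi*\Rs\mu)(x)=\iint K_\psi(y)\,\sigma\bigl(z_x-\langle w,y\rangle\bigr)\,dy\,d\mu=\int\tau(z_x)\,d\mu .
\end{equation}

\medskip\noindent\textbf{Case (a).}
Here $\widehat\tau=\psi\widehat g/(i\rho)^\alpha$ is continuous with compact support, so
\[
    \tau(t)=\frac1{2\pi}\int_\R\psi(\rho)\,\widehat g(\rho)\,\frac{e^{i\rho t}}{(i\rho)^\alpha}\,d\rho .
\]
Inserting this in \eqref{eq:tau} and exchanging the integrals gives \eqref{eq:filter}.

\medskip\noindent\textbf{Case (b).}
Since $p\ge\alpha$, the function $M_\mu(x,\cdot)$ is of class $C^\alpha$, with $j$-th derivative $i^j\int z_x^j\,d\mu$ at $0$. Thus (b) forces
\begin{equation}\label{eq:moments}
    \int z_x^j\,d\mu=0\qquad(0\le j<\alpha).
\end{equation}
The Fourier transform of $\tau^{(\alpha)}$ is $\psi\widehat g$, so $\tau^{(\alpha)}(t)=\frac1{2\pi}\int\psi(\rho)\widehat g(\rho)e^{i\rho t}d\rho$. Integrating $\alpha$ times from $0$, we obtain
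\[
    \tau(t)=q(t)+\frac1{2\pi}\int_\R\psi(\rho)\,\widehat g(\rho)\,
    \frac{e^{i\rho t}-\sum_{j<\alpha}(i\rho t)^j/j!}{(i\rho)^\alpha}\,d\rho ,
\]
where $q$ is a polynomial of degree less than $\alpha$. Insert this in \eqref{eq:tau}. By Taylor's formula the last fraction has modulus at most $|t|^\alpha$, and $\int|z_x|^\alpha d|\mu|<\infty$, so the integrals may be exchanged. By \eqref{eq:moments}, both $q$ and the sum over $j$ contribute zero. What remains is \eqref{eq:filter}.
\end{proof}

\section{Neural Representation by Canonical Measures}\label{sec:representation}

Comparing \eqref{eq:target} with \eqref{eq:filter} suggests the following equation for the weights.

\begin{definition}[Canonical Measure]
A measure $\nu\in\Mp$ is \emph{canonical} for $f\in L^1(\R^d)$ if
\begin{equation}\label{eq:canonical}
    \frac{\widehat g(\rho)}{(i\rho)^\alpha}\,M_\nu(x,\rho)=F_f(x,\rho)
    \qquad\text{for all }x\in\R^d,\ \rho\ne0 .
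\end{equation}
\end{definition}

\begin{theorem}[Uniqueness and Representation]\label{th:representation}
A function $f\in L^1(\R^d)$ has at most one canonical measure $\nu\in\Mp$. If it has one, then $\Rs\nu=f$.
\end{theorem}

\begin{proof}
Regard $\nu$ as a finite measure on $\R^{d+1}$, so that $M_\nu(x,\rho)=\widehat\nu(-\rho x,\rho)$. Since $\widehat g$ has no zero, \eqref{eq:canonical} prescribes the continuous function $\widehat\nu$ outside a hyperplane. This determines $\nu$.

Since $\widehat g(0)\ne0$ and $F_f$ is continuous, \eqref{eq:canonical} also gives $M_\nu(x,\rho)=O(|\rho|^\alpha)$ for each $x$. By Lemma~\ref{lem:filter}(b) and \eqref{eq:target}, we have $K_\psi*(\Rs\nu-f)=0$ for every window $\psi$. As $\widehat{K_\psi}$ can be taken equal to $1$ on any given ball, the tempered distribution $\Rs\nu-f$ is zero.
\end{proof}

\section{Symmetrization and the Optimal Linear Operator}\label{sec:optimal}

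\begin{definition}[Barron Space]
Following \cite[Definition~6.1]{dus}, let $\mathcal B$ be the space of those $f\in L^1_p(\R^d)$ that are represented by a measure in $\Mac$, with the norm
\[
    \|f\|_{\mathcal B}:=\inf\bigl\{\TV{\mu}\;:\;\mu\in\Mac,\ \Rs\mu=f\bigr\}.
\]
\end{definition}

Let $I\mu$ be the image of $\mu$ under $(w,b)\mapsto(-w,-b)$. The weight $(1+|b|)^p$ and the measure $\dw$ are invariant under this map, so $I$ is an isometry of $\Mp$ that preserves $\Mac$. The map changes the sign of $z_x$, so $M_{I\mu}(x,\rho)=M_\mu(x,-\rho)$.

\begin{theorem}[Optimal Linear Isometry]\label{th:main}
Assume Hypothesis~\ref{hyp}, and suppose that $\widehat g$ is even.
\begin{enumerate}
    \item[(i)] If $\mu\in\Mp$ represents $f\in L^1(\R^d)$, then $\nu:=\frac12\bigl(\mu+(-1)^\alpha I\mu\bigr)$ is canonical for $f$.
    \item[(ii)] Every $f\in\mathcal B$ has a canonical measure $Pf$. The map $P:\mathcal B\to\Mac$ is linear, and
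    \[
        \Rs Pf=f,\qquad\TV{Pf}=\|f\|_{\mathcal B}.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: The symmetrized measure is canonical.}
Fix $x$. By Lemma~\ref{lem:filter}(a) and \eqref{eq:target}, the continuous functions
\[
    \rho\mapsto\frac{\widehat g(\rho)}{(i\rho)^\alpha}\,M_\mu(x,\rho)
    \qquad\text{and}\qquad
    \rho\mapsto F_f(x,\rho)
\]
on $\R\setminus\{0\}$ have the same integral against every even $\psi\in C_c^\infty(\R\setminus\{0\})$. Hence their even parts agree. The second function is even. Since $\widehat g$ is even, the even part of the first is
\[
    \frac{\widehat g(\rho)}{(i\rho)^\alpha}\cdot\frac{M_\mu(x,\rho)+(-1)^\alpha M_\mu(x,-\rho)}2
    =\frac{\widehat g(\rho)}{(i\rho)^\alpha}\,M_\nu(x,\rho).
\]
This proves \eqref{eq:canonical}, and hence (i).

\medskip\noindent\textbf{Step 2: Linearity and optimality.}
By (i), each $f\in\mathcal B$ has a canonical measure $Pf\in\Mac$. By Theorem~\ref{th:representation}, it is unique and represents $f$. Uniqueness and the linearity of \eqref{eq:canonical} in $(\nu,f)$ show that $P$ is linear. For any $\mu\in\Mp$ that represents $f$, (i) and uniqueness give
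\begin{equation}\label{eq:optimal}
    \TV{Pf}=\tfrac12\TV{\mu+(-1)^\alpha I\mu}\le\TV{\mu}.
\end{equation}
Thus $Pf$ attains the infimum that defines $\|f\|_{\mathcal B}$.
\end{proof}

\begin{remark}[Comparison with the Original Statement]
Part (ii) contains \cite[Theorem~6.3]{dus}, in every dimension, because $k_\sigma+\alpha+2\ge\max(k_\sigma,\alpha)$. Inequality \eqref{eq:optimal} says more: $Pf$ is minimal among all representing measures in $\Mp$. Moreover, canonical measures always lie in $\Mac$ by Proposition~\ref{prop:fibers} below. Replacing $\Mac$ by $\Mp$ in the definition of $\mathcal B$ therefore changes neither the space nor its norm when $\widehat g$ is even.
\end{remark}

\appendix
\section{Canonical Measures and the Filtered Analysis Operator}\label{sec:appendix}

In \cite{dus}, the weights of a target $f$ are described by the fiber spectra
\[
    \widehat{H_w}(\rho):=c_d\,\frac{(i\rho)^\alpha|\rho|^{d-1}}{\widehat g(\rho)}\,\widehat f(\rho w).
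\]
We check that canonical measures have this closed form, and we relate Theorem~\ref{th:representation} to the two inversion theorems of that paper. Here $\widehat g$ need not be even.

\begin{proposition}[Closed Form]\label{prop:fibers}
A measure $\nu\in\Mp$ is canonical for $f\in L^1(\R^d)$ if and only if $\nu=\nu_w\,\dw\in\Mac$ with $\widehat{\nu_w}=\widehat{H_w}$ for almost every $w$.
\end{proposition}

\begin{proof}
Putting $\xi=\rho x$ and using continuity at $\rho=0$, we see that \eqref{eq:canonical} is equivalent to
\begin{equation}\label{eq:joint}
    \int e^{i\langle\xi,w\rangle}e^{-i\rho b}\,d\nu=\int_{\Sph}e^{i\langle\xi,w\rangle}\,\widehat{H_w}(\rho)\,\dw
    \qquad\text{for all }(\xi,\rho)\in\R^{d+1}.
\end{equation}
This proves sufficiency. Conversely, \eqref{eq:joint} and Fourier uniqueness in $\xi$ give
\[
    \int_{A\times\R}e^{-i\rho b}\,d\nu=\int_A\widehat{H_w}(\rho)\,\dw
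\]
for all Borel sets $A\subset\Sph$ and all $\rho$. If $N\subset\Sph$ is a Borel null set, Fourier uniqueness in $\rho$ gives $\nu(A\times B)=0$ for all Borel sets $A\subset N$ and $B\subset\R$. Hence $|\nu|(N\times\R)=0$, and $\nu\in\Mac$. The last display now gives $\widehat{\nu_w}(\rho)=\widehat{H_w}(\rho)$ for almost every $w$ and all rational $\rho$, and then for all $\rho$ by continuity.
\end{proof}

\begin{corollary}[Inversion Formulas]\label{cor:inversion}
Suppose that $1/\widehat g$ grows at most polynomially, so that $H_w\in\mathcal S'(\R)$ for $f\in L^1(\R^d)$.
\begin{enumerate}
    \item[(i)] Let $f\in L^1(\R^d)$ and $p\ge k_\sigma+1$. If $\nu\in\Mp$ satisfies $\int\phi\,d\nu=\int\langle H_w,\phi(w,\cdot)\rangle\,\dw$ for all $\phi\in\mathcal S(\Sph\times\R)$, then $\Rs\nu=f$.
    \item[(ii)] Let $f\in\mathcal S(\R^d)$ be real and let $\alpha+d-2\ge k_\sigma+2$. If $1/\widehat g$ is smooth and each of its derivatives grows at most polynomially, then $\nu=H_w(b)\,db\,\dw$ belongs to $\mathcal M_{k_\sigma+2}$ and $\Rs\nu=f$.
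\end{enumerate}
\end{corollary}

\begin{proof}
We first show that $\alpha\le k_\sigma+1$, so that both weights are allowed by Hypothesis~\ref{hyp}. Take $\eta\in C_c^\infty(\R)$ with $\int\eta=1$. As $r\to\infty$,
\[
    \int\widehat g(\rho)\,r\eta(r\rho)\,d\rho=(-r)^{-\alpha}\int\sigma(t)\,\widehat\eta^{\,(\alpha)}(t/r)\,dt=O(r^{k_\sigma+1-\alpha}),
\]
and the left side tends to $\widehat g(0)\ne0$. By Theorem~\ref{th:representation}, it now suffices to show that $\nu$ is canonical.

For (i), take $\phi(w,b)=e^{i\langle\xi,w\rangle}\widehat\eta(b)$ with $\eta\in C_c^\infty(\R)$ arbitrary. The two sides of \eqref{eq:joint} then have the same integral against $\eta(\rho)$. Being continuous in $\rho$, they are equal.

For (ii), the function $\widehat{H_w}$ is smooth on each closed half-line and decreases rapidly with all its derivatives, uniformly in $w$. Its derivatives of order at most $\alpha+d-2$ vanish at $0$. Integrating by parts $\alpha+d$ times on each half-line gives $|H_w(b)|\le C(1+|b|)^{-\alpha-d}$. Hence $\nu\in\mathcal M_{k_\sigma+2}$, and Proposition~\ref{prop:fibers} applies.
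\end{proof}

\begin{remark}[Hypotheses of the Inversion Formulas]
Part (i) gives \cite[Theorem~5.8]{dus} without its restriction on the dimension. Part (ii) is \cite[Theorem~4.9]{dus} with an added condition on the derivatives of $1/\widehat g$. The proof in \cite{dus} uses such a condition implicitly, and it cannot simply be omitted. For example, let $u(\rho)=e^{-\rho^2}\cos(e^{\rho^4})$, $\sigma(t)=|t|-\mathcal F^{-1}u(t)$ and $\alpha=2$. Then $\widehat g=2+\rho^2u$ is smooth with values in $[1,3]$. For a Gaussian $f$, the derivative of $\widehat{H_w}$ is unbounded, so $H_w\notin L^1_1(\R)$. This point does not affect Theorem~\ref{th:main}.
\end{remark}

\end{document}
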